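# On Learning Functions on the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for a Borel family of functions on the reals to be learnable by a Borel algorithm, and we determine the number of examples needed up to absolute constants. The condition uses two kinds of shattering. One is the finite kind due to Daniely and Shalev-Shwartz. The other is topological and occurs only when there are uncountably many labels.

## 1. Introduction

Let $F$ be a family of functions from $\mathbb R^k$ to $\mathbb R^k$. A learner sees the values of an unknown $f\in F$ at random points and must predict its value at a new random point. Theorem 8 of [Natarajan, 1989] gives a sufficient condition for learnability and a different necessary one. In present terms, the first is finiteness of the graph dimension and the second is finiteness of the Natarajan dimension. That paper conjectures that the second condition is also sufficient.

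Much has been proved since. [Daniely & Shalev-Shwartz, 2014] showed that a learner may have to output a function outside $F$, and introduced what is now called the DS dimension. [Brukhim et al., 2022] refuted the conjecture even for such learners and proved that the DS dimension $d$ characterizes learnability. Building on [Hanneke et al., 2026], [Pabbaraju, 2026] obtained the optimal bound $O((d+\log(1/\delta))/\varepsilon)$ for error $\varepsilon$ and confidence $1-\delta$.

These positive results allow the learner to be any set-theoretic map. For real labels the learner is obtained by compactness over an uncountable product, and it need not be measurable. We ask when a family on the reals can be learned by a Borel procedure. This is a generous notion of algorithm, and it ensures that the probabilities in the definition of learning exist. We know of no earlier characterization for such procedures.

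We define a second parameter $p$, the *perfect dimension*. Our main result, Theorem 1, is that a Borel family has a Borel learner if and only if both $d$ and $p$ are finite. When $\max(d,p)\ge2$, the number of examples needed is

$$\Theta\!\left(\frac{d+p+\log(1/\delta)}{\varepsilon}\right).$$

Thus the two conditions of Natarajan's theorem are replaced by one exact condition lying between them. The parameter $p$ cannot be bounded in terms of $d$. When each point has only countably many possible labels, $p=0$, and we obtain Pabbaraju's bound with a Borel learner.

The result has two limits. As in the recent work above, and unlike [Natarajan, 1989], we let the output lie outside $F$. Also, we do not characterize learnability by the wider class of universally measurable procedures.

Section 2 defines the model and the dimension. Section 3 proves a shattering lemma for the perfect dimension. Section 4 uses it to give every sample a short signature, and builds a prediction rule from these signatures. Section 5 proves the main theorem, and Section 6 gives examples.

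## 2. The Model and the Dimension

Let $X=Y=\mathbb R^k$ and $[n]=\{1,\dots,n\}$. For a vector $y$, we write $y_K$ for its restriction to the indices in $K$, and $y_{-i}$ for $y$ with entry $i$ removed.

**Defn:** A *Borel family* is a nonempty family $F=\{f_\theta:\theta\in\Theta\}$ of functions from $X$ to $Y$, where $\Theta$ is a standard Borel space and $(\theta,x)\mapsto f_\theta(x)$ is Borel.

All families below are Borel. For a tuple $x$ of $n$ distinct points, let $F|_x=\{(f(x_1),\dots,f(x_n)):f\in F\}$. The set

$$R_n=\{(x,y)\in X^n\times Y^n:\ x_1,\dots,x_n\text{ are distinct},\ y\in F|_x\}$$

is a projection of a Borel set, so it is analytic.

**Defn:** A *Borel learner* with $m$ examples is a Borel map $A:(X\times Y)^m\times X\to Y$. Given $f\in F$ and a Borel probability measure $P$ on $X$, it receives a sample $S$ of $m$ pairs $(x,f(x))$, with the points drawn independently from $P$. Its *error* is $P\{x:A(S,x)\ne f(x)\}$.

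**Defn:** $M(\varepsilon,\delta)$ is the least $m$ for which some Borel learner with $m$ examples has error at most $\varepsilon$ with probability at least $1-\delta$, for all $f\in F$ and all $P$. We call $F$ *Borel learnable* if $M(\varepsilon,\delta)$ is finite for all $\varepsilon,\delta\in(0,1)$.

We now define the two kinds of shattering.

**Defn:** Let $B\subseteq Y^n$. The *$i$-line* through $y\in B$ is $\{y'\in B:y'_{-i}=y_{-i}\}$. For $U\subseteq B$, let $[U]_i$ be the union of the $i$-lines that meet $U$.

**Defn:** A nonempty set $B\subseteq Y^n$ is a *finite cube* if it is finite and each of its lines has at least two points. This is the pseudo-cube of [Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022].

**Defn:** A nonempty set $B\subseteq Y^n$ is a *perfect cube* if it carries a Polish topology such that, for every $i$,

(a) the map $y\mapsto y_i$ is continuous;

(b) no point is isolated in its $i$-line;

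(c) $[U]_i$ is open whenever $U$ is open.

The topology may be finer than the one inherited from $Y^n$.

**Defn:** The *DS dimension* $d(F)$ is the supremum of the $n$ for which some $F|_x\subseteq Y^n$ contains a finite cube. The *perfect dimension* $p(F)$ is the corresponding supremum for perfect cubes. An empty supremum is $0$. We put

$$\dim(F)=\max(d(F),p(F)).$$

Recall that the Natarajan dimension is the corresponding supremum for products of two-element sets. The graph dimension is the Vapnik–Chervonenkis dimension of the family of graphs of members of $F$.

**Proposition 1:** $\dim(F)$ is at least the Natarajan dimension of $F$ and at most its graph dimension.

**Proof:** A product of two-element sets is a finite cube, which gives the first bound. For the second, let $B\subseteq F|_x$ be a cube of either kind, and fix $y\in B$. Given $J\subseteq[n]$, start at $y$ and, once for each $i\in J$, move to a different point of the current $i$-line. The point reached differs from $y$ exactly on $J$. Hence the graphs shatter $\{(x_i,y_i):i\in[n]\}$. •

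## 3. A Shattering Lemma for the Reals

We use the following standard results. The numbers refer to [Kechris, 1995].

**(F1)** If an analytic set is covered by countably many coanalytic sets $C_e$, then it is covered by Borel sets $C'_e\subseteq C_e$. This is Novikov's separation theorem (28.5).

**(F2)** A partial function between Polish spaces whose graph is Borel is a Borel function with Borel domain (14.12, 15.1).

**(F3)** If a property is $\mathbf\Pi^1_1$ on $\mathbf\Sigma^1_1$, then every analytic set with the property is contained in a Borel set with the property. This is the first reflection theorem (35.10, in dual form). It applies to the property of containing no member of a given Borel collection of finite sets.

**(F4)** If $Q$ is a closed subset of a product of two compact metrizable spaces, there is a Borel function $s$ on its first projection such that $(v,s(v))\in Q$ for every $v$ in that projection (28.8).

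We also need two effective results about the Baire space $\mathcal N=\mathbb N^{\mathbb N}$.

**(F5)** The relation "$v\in\Delta^1_1(w)$" is $\Pi^1_1$ in $(w,v)$. It is the union of countably many $\Pi^1_1$ relations, each the graph of a partial function $w\mapsto v$. If $\{v\}$ is $\Sigma^1_1(w)$, then $v\in\Delta^1_1(w)$. See [Moschovakis, 2009, Section 4D].

**(F6)** For each real $\beta$ there is a $\Sigma^1_1(\beta)$ set $\Omega_\beta\subseteq\mathcal N^n$ that meets every nonempty $\Sigma^1_1(\beta)$ set, and whose $\Sigma^1_1(\beta)$ subsets form a base for a Polish topology on it. This is the Gandy–Harrington topology on the points low over $\beta$. See [Gao, 2009, Chapter 1 and Appendix A].

The next lemma says that if there is no perfect cube on $n$ points, then among any $n$ labels, one is determined by the others up to countably many choices. Coverings of this type go back to Sierpiński and [Kuratowski, 1951]. They entered learning theory through [Ben-David et al., 2019], and [Hart, 2019] showed that the learners in that work cannot be Borel. Our proof follows the Gandy–Harrington method for dichotomies, as in [Harrington et al., 1990; Kechris et al., 1999].

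**Lemma 1 (Perfect Shattering Lemma):** For each $n\ge1$, exactly one of the following holds.

(a) Some $F|_x\subseteq Y^n$ contains a perfect cube.

(b) There are Borel maps $g_{i,e}:X^n\times Y^{n-1}\to Y$, for $i\in[n]$ and $e\in\mathbb N$, such that every $(x,y)\in R_n$ satisfies $y_i=g_{i,e}(x,y_{-i})$ for some $i$ and $e$.

**Proof:** The following claim shows that (a) excludes (b).

**Claim 1:** Let $B$ be a perfect cube. Given countably many Borel maps $g:Y^{n-1}\to Y$, there is $y\in B$ such that $y_i\ne g(y_{-i})$ for all $i$ and all the given $g$.

**Proof:** By the Baire category theorem, it suffices to show that each set

$$\Gamma=\{y\in B:y_i=g(y_{-i})\}$$

is meagre in $B$. Suppose one is not. Since $\Gamma$ is Borel in $B$, there is a nonempty open set $U$ with dense open subsets $D_1,D_2,\dots$ such that $\bigcap_sD_s\subseteq\Gamma$. Fix a complete metric for $B$.

Call two open sets *linked* if some $i$-line meets both. No point is isolated in its $i$-line, so $U$ contains two disjoint linked open sets $U_0$ and $U_0'$.

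Suppose $U_{s-1}$ and $U'_{s-1}$ are linked. Then $U_{s-1}\cap[U'_{s-1}]_i$ is nonempty and open, so it meets $D_s$. Choose a nonempty open set $U_s$ of diameter at most $2^{-s}$ whose closure lies in

$$U_{s-1}\cap[U'_{s-1}]_i\cap D_s.$$

Now $U_s$ and $U'_{s-1}$ are linked. In the same way, choose a nonempty open set $U'_s$ of diameter at most $2^{-s}$ whose closure lies in $U'_{s-1}\cap[U_s]_i\cap D_s$. Then $U_s$ and $U'_s$ are linked.

The two sequences shrink to distinct points $y,y'\in\Gamma$. Each pair $U_s,U'_s$ contains a pair of points on a common $i$-line, so continuity of the coordinates gives $y_{-i}=y'_{-i}$. Both points lie in $\Gamma$, so also $y_i=y'_i$. This contradicts $y\ne y'$. •

It remains to show that one of the alternatives holds. Identify $\mathbb R^k$ with $\mathcal N$ by a Borel isomorphism. Choose a real $\alpha$ such that $R_n$, and every member of a countable base for the usual topology of $\mathbb R^k$, is $\Sigma^1_1(\alpha)$.

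*Case 1: every $(x,y)\in R_n$ has an index $i$ with $y_i\in\Delta^1_1(\alpha,x,y_{-i})$.* By (F5), $R_n$ is covered by countably many coanalytic sets, each the graph of a partial function $(x,y_{-i})\mapsto y_i$ for some $i$. By (F1), we may shrink these to Borel sets that still cover $R_n$. By (F2), they are graphs of Borel functions with Borel domains. Extending each function by a constant gives (b).

*Case 2: some pair in $R_n$ has no such index.* Fix its first component $x$, and put $\beta=(\alpha,x)$. By (F5), the nonempty set

$$B_0=\{y:(x,y)\in R_n,\ \ y_i\notin\Delta^1_1(\beta,y_{-i})\text{ for all }i\}$$

is $\Sigma^1_1(\beta)$. By (F6), $B=B_0\cap\Omega_\beta$ is a nonempty open subset of $\Omega_\beta$, and so is Polish. We check that it is a perfect cube.

The coordinate maps are continuous by the choice of $\alpha$. Let $U\subseteq B$ be a basic open set, so that $U$ is $\Sigma^1_1(\beta)$. Then

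$$[U]_i=\{y\in B:\exists y'\in U\ \ y'_{-i}=y_{-i}\}$$

is $\Sigma^1_1(\beta)$, hence open. Taking unions, the same holds for every open set. Finally, suppose a basic open set $U$ met some $i$-line in a single point $y$. Then $\{y_i\}$ would be $\Sigma^1_1(\beta,y_{-i})$. By (F5), $y_i\in\Delta^1_1(\beta,y_{-i})$, contrary to $y\in B_0$. So (a) holds. •

## 4. Signatures and Prediction

In this section $d=d(F)$ and $p=p(F)$ are finite. We construct a Borel rule that predicts each label of a sample from the others and makes at most $d+p$ mistakes. Rules of this kind originate in [Haussler et al., 1994].

As in [Brukhim et al., 2022], we first reduce the set of possible labels. Here we reduce it to a countable set, using at most $p$ examples.

**Lemma 2 (Signature Lemma):** Fix $N\ge1$. There are Borel maps

$$t_{K,j,a}:X^N\times Y^K\to Y\qquad(K\subseteq[N],\ j\in[N],\ a\in\mathbb N)$$

with the following properties. For a given $(x,y)$, say that $K$ *spans* $j$ if $y_j=t_{K,j,a}(x,y_K)$ for some $a$. Then:

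(a) $K$ spans each of its members.

(b) If $K$ spans every member of $K'$, and $K'$ spans $j$, then $K$ spans $j$.

(c) If $(x,y)\in R_N$, then some set of at most $p$ indices spans every $j\in[N]$.

**Proof:** There is no perfect cube on $p+1$ points. Let $g_{i,e}$ be the maps given by Lemma 1(b) for $n=p+1$.

For each $K$, let $T_{K,1},\dots,T_{K,N}$ be the smallest sets of functions of $(x,y_K)$ that satisfy two rules.

1. $T_{K,j}$ contains the constant $0$. If $j\in K$, it also contains the coordinate $y_j$.
2. Let $j_1,\dots,j_{p+1}$ be distinct indices, let $i\in[p+1]$, and let $t_r\in T_{K,j_r}$ for each $r\ne i$. Then, for every $e$, the set $T_{K,j_i}$ contains
$$g_{i,e}\big((x_{j_1},\dots,x_{j_{p+1}}),(t_r)_{r\ne i}\big).$$

Each $T_{K,j}$ is a nonempty countable set of Borel maps. Enumerate it as $(t_{K,j,a})_{a\in\mathbb N}$, with repetitions allowed.

Part (a) follows from rule 1. For (b), take a member of $T_{K',j}$ and replace each variable $y_l$, $l\in K'$, by a member of $T_{K,l}$. By induction on the uses of rule 2, the result lies in $T_{K,j}$.

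For (c), let $K$ be a smallest set that spans every index. One exists by (a). If $|K|>p$, apply Lemma 1(b) to $p+1$ members of $K$. It shows that one of them, say $j$, is spanned by $K\setminus\{j\}$. By (a) and (b), $K\setminus\{j\}$ spans every index, a contradiction. •

Next we treat countable label sets. We use the following theorem, whose proof rests on the algebraic lemma of [Hanneke et al., 2026].

**(F7)** [Pabbaraju, 2026, Theorem 1] If $W\subseteq\mathbb N^N$ is finite and has DS dimension at most $d$, then
$$\sum_L(|L|-1)\le d\,|W|,$$
where $L$ ranges over the lines of $W$ in all $N$ directions.

Call $V\subseteq\mathbb N^N$ *small* if no projection of $V$ onto $d+1$ coordinates contains a finite cube. A projection of a finite cube is a finite cube, so every subset of a small set has DS dimension at most $d$.

A *table* is a function $o$ that assigns an element of $\mathbb N\cup\{\infty\}$ to each pair $(i,a_{-i})$, where $i\in[N]$ and $a\in\mathbb N^N$. It is *good for $V$* if each $a\in V$ has $o(i,a_{-i})\ne a_i$ for at most $d$ indices $i$.

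**Lemma 3:** There is a Borel map $V\mapsto o_V$, from subsets of $\mathbb N^N$ to tables, such that $o_V$ is good for $V$ whenever $V$ is small.

**Proof:** First let $V$ be small and finite. We use the usual flow argument. Join a source to each line $L$ with capacity $|L|-1$, each line to each of its points with capacity $1$, and each point to a sink with capacity $d$. A cut whose source side contains exactly the points in $W\subseteq V$ has capacity at least

$$d|W|+\sum_L\min(|L|-1,|L\setminus W|)
=d|W|+\sum_L(|L|-1)-\sum_{L:\,L\cap W\ne\emptyset}(|L\cap W|-1).$$

By (F7), this is at least $\sum_L(|L|-1)$. So some integral flow saturates all arcs leaving the source. Each line then sends flow to all its points but one. Let the table predict that remaining point. A point is mispredicted only on lines that send it flow, and there are at most $d$ of those.

Now give $\mathbb N\cup\{\infty\}$ the topology of the one-point compactification. The tables form a compact metrizable space, as do the subsets of $\mathbb N^N$. For fixed $a$, the condition that $o$ mispredicts $a$ at most $d$ times is clopen. By the finite case and compactness, every small $V$ has a good table. Moreover, the set of pairs $(V,o)$ with $o$ good for $V$ is closed. Apply (F4), and use a fixed table outside the projection of this set. •

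To combine the two lemmas, the predictions for different points of a sample must use the same enumeration of the labels. We arrange this by choosing a signature that is unchanged when an example outside it is removed. This is the stability property of the compression schemes in [Bousquet et al., 2020].

**Lemma 4:** There is a Borel rule $A_1(S,u)$, defined for all finite samples $S$ and independent of their order, with the following property. For every $f\in F$ and every sequence $S$ of examples $(u_r,f(u_r))$, there are at most $d+p$ indices $r$ with

$$A_1(S_{-r},u_r)\ne f(u_r).$$

**Proof:** The analytic set $R_{d+1}$ contains no set $\{x\}\times B$ with $B$ a finite cube. By (F3), it lies in a Borel set $R^*$ with the same property. For each $N$, fix an ordering of the subsets of $[N]$ in which smaller sets come first.

**Learning Algorithm $A_1$**

**Input:** a sample $S$ and a point $u$.

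**begin**

1. If $S$ gives two labels to one point, output $0$ and stop. If $u$ occurs in $S$, output its label and stop.
2. List $u$ and the distinct points of $S$ in lexicographic order as $x=(x_1,\dots,x_N)$. Let $u=x_i$. The sample supplies $y_{-i}$.
3. Let $K$ be the first subset of $[N]\setminus\{i\}$ that spans every $j\ne i$.
4. Put $v_j(a)=t_{K,j,a}(x,y_K)$. Call $a$ a *code at $j$* if no smaller integer gives the same value of $v_j$.
5. Let $V$ consist of the vectors $(a_1,\dots,a_N)$ such that each $a_j$ is a code at $j$, and $\big(x_J,(v_j(a_j))_{j\in J}\big)\in R^*$ for every $J\subseteq[N]$ of size $d+1$.
6. For $j\ne i$, let $a_j$ be the code at $j$ with $v_j(a_j)=y_j$. Put $b=o_V(i,a_{-i})$. Output $v_i(b)$, or $0$ if $b=\infty$.

**end**

Step 3 succeeds because $[N]\setminus\{i\}$ is itself a candidate. Spanning is a Borel condition, and so is membership of each fixed vector in $V$. By Lemma 3, $A_1$ is Borel. It does not depend on the order of $S$.

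The set $V$ is small. Indeed, each $v_j$ is injective on the codes at $j$, so a finite cube in a projection of $V$ onto $d+1$ coordinates would give a finite cube in a section of $R^*$.

Now fix a sequence of examples for $f$. Let $x$ list its distinct points in order, and let $y$ list their labels. A repeated point is predicted correctly in step 1. For every other point, step 2 produces this same tuple $x$.

Let $K^*$ be the first subset of $[N]$ that spans every index. By Lemma 2(c), $|K^*|\le p$.

**Claim 2:** If the omitted index $i$ is not in $K^*$, then step 3 selects $K^*$.

**Proof:** The set $K^*$ is a candidate in step 3. Any candidate spans every member of $K^*$, and hence, by Lemma 2(b), every index. So no candidate precedes $K^*$. •

Thus all predictions at indices outside $K^*$ use the same maps $v_j$ and the same set $V$. Since $K^*$ spans every index, each $y_j$ has a code $a_j$. Since $R_{d+1}\subseteq R^*$, the vector $a$ lies in $V$. The table $o_V$ is good for $V$, so at most $d$ of these predictions are wrong. At most $p$ further mistakes occur at indices in $K^*$. •

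## 5. Finite Learnability

We can now prove the main result.

**Theorem 1:** A Borel family $F$ of functions from $\mathbb R^k$ to $\mathbb R^k$ is Borel learnable if and only if $\dim(F)$ is finite. More precisely, for all $\varepsilon,\delta\in(0,1)$,

$$M(\varepsilon,\delta)\le 2\left\lceil\frac{4\big(d(F)+p(F)\big)+8\ln(1/\delta)}{\varepsilon}\right\rceil .$$

If $\dim(F)\ge2$ and $\varepsilon,\delta\le1/8$, then

$$M(\varepsilon,\delta)\ge\max\left\{\frac{\dim(F)-1}{64\,\varepsilon},\ \frac{\ln(1/\delta)}{4\,\varepsilon}\right\}.$$

**Proof:** (If) Put $D=d(F)+p(F)$. We take a vote over prefixes of the sample. This device, and its analysis by a forward and a backward martingale, are due to [Aden-Ali et al., 2023].

**Learning Algorithm $A_2$**

**Input:** $\varepsilon,\delta$.

**begin**

1. Let $m=\lceil(4D+8\ln(1/\delta))/\varepsilon\rceil$, and draw examples $z_1,\dots,z_{2m}$.
2. For $m\le t<2m$, put $g_t(u)=A_1((z_1,\dots,z_t),u)$.
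3. At $u$, output the value taken by more than half of the $g_t(u)$, or $0$ if there is none.

**end**

This learner is Borel. Let $e_t$ be the error of $g_t$. Let $\xi_t$ be $1$ if $g_t$ mispredicts $z_{t+1}$, and $0$ otherwise. All sums below run over $m\le t<2m$.

Condition on the multiset $\{z_1,\dots,z_{t+1}\}$ and on $z_{t+2},\dots,z_{2m}$. Since $A_1$ ignores order, this determines $\xi_s$ for every $s>t$. By exchangeability and Lemma 4, the conditional probability that $\xi_t=1$ is at most $D/(t+1)\le D/m$. Applying this for $t=m,m+1,\dots$ in turn gives

$$\mathbb E\big[2^{\sum\xi_t}\big]\le(1+D/m)^m\le e^D .$$

On the other hand, $\mathbb E[2^{-\xi_t}\mid z_1,\dots,z_t]=1-e_t/2\le\exp(-e_t/2)$. Therefore

$$\mathbb E\Big[\exp\Big(\tfrac12\sum e_t\Big)\,2^{-\sum\xi_t}\Big]\le1 .$$

By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac14\sum e_t)\le e^{D/2}$. By Markov's inequality, with probability at least $1-\delta$,

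$$\sum e_t\le2D+4\ln(1/\delta).$$

Wherever $A_2$ is wrong, at least half of the $g_t$ are wrong. Its error is therefore at most $(2/m)\sum e_t\le\varepsilon$.

(Only if) Let $\varepsilon,\delta\le1/8$. Let $B\subseteq F|_x$ be a cube of either kind on $n\ge2$ points. For each $y\in B$, fix $f_y\in F$ with values $y$ on $x$.

We use the distribution of [Ehrenfeucht et al., 1989]. Give $x_1$ mass $1-8\varepsilon$, and give each of the *light* points $x_2,\dots,x_n$ mass $8\varepsilon/(n-1)$. Let $A$ be a Borel learner with $m\le(n-1)/(64\varepsilon)$ examples. The expected number of light draws is at most $(n-1)/8$. So, with probability at least $3/4$, more than half of the light points are unseen.

Suppose first that $B$ is a perfect cube. Fix a sequence of $m$ sample points from $\{x_1,\dots,x_n\}$, and a point $x_i$ missing from it. For the target $f_y$, the prediction of $A$ at $x_i$ is a Borel function of $y_{-i}$. Only finitely many functions arise in this way. By Claim 1, there is one $y\in B$ for which $A$ is wrong at every unseen $x_i$, whatever the sample. For this target the error exceeds $4\varepsilon$ with probability at least $3/4$.

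Suppose next that $B$ is a finite cube. This case is known [Daniely & Shalev-Shwartz, 2014; Hanneke et al., 2024], and the argument is short. Draw $y$ uniformly from $B$, and fix sample points that miss more than half of the light points. Given $y_{-i}$, the label $y_i$ is uniform on at least two values. Hence $A$ is wrong at each unseen point with probability at least $1/2$. It follows that, with probability at least $1/3$, it is wrong at more than a quarter of the unseen light points. Its error then exceeds $\varepsilon$. By averaging, some target makes $A$ fail with probability at least $1/4$.

In both cases the failure probability exceeds $\delta$, so $M(\varepsilon,\delta)>(n-1)/(64\varepsilon)$. This proves the first lower bound. It also shows that a family of infinite dimension is not Borel learnable.

For the second lower bound, take two points on one $2$-line of $B$. They give two targets that agree at $x_1$ and differ at $x_2$. Give $x_2$ mass $2\varepsilon$ and $x_1$ the remaining mass. With probability $(1-2\varepsilon)^m\ge e^{-4\varepsilon m}$, the sample contains only $x_1$. On that sample the learner has error at least $2\varepsilon$ for one of the two targets. Hence a successful learner has $e^{-4\varepsilon m}\le\delta$, as required. •

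## 6. Some Families and Their Dimensions

We first record two cases in which the perfect dimension is easy to bound.

**Proposition 2:**

(a) If $\{f(x):f\in F\}$ is countable for every $x$, then $p(F)=0$.

(b) If $\Theta\subseteq\mathbb R^q$ and $(\theta,x)\mapsto f_\theta(x)$ is semialgebraic, then $p(F)\le q$.

**Proof:** (a) A line of a perfect cube is a nonempty closed subset of a Polish space and has no isolated points. It is therefore uncountable.

(b) Let $n>q$, and let $(x,y)\in R_n$ be realized by $\theta$. Let $E$ be the field generated by the coordinates of $x$ and the finitely many coefficients that define the family. All coordinates of $y$ are algebraic over $E(\theta)$, which has transcendence degree at most $q$ over $E$. So, for some $i$, all coordinates of $y_i$ are algebraic over $E(y_1,\dots,y_{i-1})$. The real numbers algebraic over this field are listed by countably many Borel functions of $(x,y_{-i})$, namely the ordered real roots of polynomial expressions in these variables. Thus Lemma 1(b) holds for every $n>q$. •

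In particular, for countably many labels, finite DS dimension gives a Borel learner with $O((d+\log(1/\delta))/\varepsilon)$ examples, although the domain is uncountable.

**Example 1:** Consider the family that [Natarajan, 1989] places between his two conditions. For integers $\alpha,x\ge0$, the value $f_\alpha(x)$ is $\alpha$ if bit $x$ of $\alpha$ is $1$, and all other values are $0$. Its graph dimension is infinite. By Proposition 2(a), $p=0$. A finite cube on two points would contain a vector with nonzero first entry. That entry determines the function, so the $2$-line through the vector would be a singleton. Hence $d=1$, and Theorem 1 applies.

The family of all $\{0,1\}$-valued functions on $n$ points has $d=n$ and $p=0$. So $d$ cannot be dropped from Theorem 1. The next example shows that $p$ cannot be dropped either.

**Example 2:** For $s\ge1$, let $G_s$ be the free product of groups $C_{s,1},C_{s,2},\dots$, each a copy of $(\mathbb Z/2)^s$. Deleting the last coordinate in every factor gives a homomorphism $G_{s+1}\to G_s$. Let $G$ be the inverse limit. It is a closed subgroup of a product of countable discrete groups, so it is Polish.

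Let $H_{s,i}$ be the subgroup of $G_s$ generated by all the factors except $C_{s,i}$. For $g=(g_s)\in G$ and a positive integer $i$, put

$$f_g(i)=(g_sH_{s,i})_{s\ge1}.$$

These labels lie in a countable product of countable discrete sets, which we embed continuously in $\mathbb R$. Put $f_g(x)=0$ at all other real $x$. Then $F=\{f_g:g\in G\}$ is a Borel family.

**Claim 3:** $d(F)=1$.

**Proof:** The family has more than one member, so $d(F)\ge1$. A finite cube on two points $i\ne j$ is the edge set of a finite bipartite graph of minimum degree at least two, so it contains a cycle. The coset at level $s$ determines the cosets at lower levels. Hence, for large $s$, distinct labels on the same side of this cycle have distinct cosets at level $s$. We obtain a cycle in the graph whose edges are the pairs $(gH_{s,i},gH_{s,j})$ with $g\in G_s$.

But $G_s$ is the free product of $H_{s,i}$ and $H_{s,j}$ amalgamated over their intersection. The graph just described is its Bass–Serre tree [Serre, 1980, Chapter I, Section 4], which has no cycles. •

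**Claim 4:** $p(F)=\infty$.

**Proof:** Fix $n\ge2$. Let $G^{(n)}$ be the closed subgroup of $G$ in which every $g_s$ is a product of elements of the first $n$ factors. In a free product, the subgroups generated by two sets of factors intersect in the subgroup generated by their common factors. Hence the map

$$g\mapsto(f_g(1),\dots,f_g(n))$$

is injective on $G^{(n)}$. Give its image the topology of $G^{(n)}$. The coordinates are then continuous.

For the same reason, the $i$-lines are the cosets $gC_i$, where $C_i$ is the inverse limit of the groups $C_{s,i}$. This group is $(\mathbb Z/2)^{\mathbb N}$, which has no isolated points. If $U$ is open, so is $[U]_i=UC_i$. Thus the image is a perfect cube. •

By Theorem 1, this family has no Borel learner. If its functions are set to $0$ outside $\{1,\dots,n\}$, where $n\ge2$, we get a family with $d=1$ and $p=n$. Borel learners then need $\Theta((n+\log(1/\delta))/\varepsilon)$ examples.
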